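\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\DeclareMathOperator{\E}{\mathbb{E}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{define}{Definition}[section]

\title{Donor Forecasts in Synthetic Control Models:\\
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Synthetic control (SC) models rely on donor units that the intervention leaves untouched. O'Riordan and Gilligan-Lee screen donors using a theorem which states that, given invariant mechanisms and a completeness condition, one time-independent function forecasts a donor's mean from the previous values of all donors. Their proof imports the solution of a family of integral equations, obtained from a singular value decomposition and Picard's theorem. We give a short, self-contained proof: draw the time point at random, and apply the Riesz representation theorem once. The statement needs a repair, because a three-state example shows that it is false as printed. The hypothesis we add is necessary as well as sufficient for what the original argument derives, so our proof covers every model in which that argument is valid. For finitely many time points, we also obtain the forecasting identity by linear algebra, with no regularity condition, from completeness in the direction opposite to the printed one.
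\end{abstract}

\section{Introduction}

Synthetic control (SC) models \citep{abadie2003} estimate what would have happened to a treated unit from the time series of other units, called donors. The estimate can be biased when the intervention spills over to the donors. \citet{og2024}, henceforth OG, propose to detect this by forecasting each donor across the intervention time and discarding those whose forecasts fail.

Why should one forecasting function serve at every time point? Write $x^t$ for the donors, $u^t$ for the latent variables that drive them, and $Q_t$ for the joint law of the time-$t$ errors of donor $i$ and of the latents. OG's Theorem~3.1 assumes that mechanisms are invariant and that the donors are proxies for the latents.\footnote{All statements about OG refer to the arXiv text of June 2024.} It asserts that there is a unique function $h_i$ with
\begin{equation}\label{eq:mean}
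\E(x_i^t)=\E\bigl(h_i(x^{t-1},Q_t)\bigr)\qquad\text{for all }t.
\end{equation}
Their argument, for both existence and uniqueness, concerns the stronger identity
\begin{equation}\label{eq:cond}
\E(x_i^t\mid u^{t-1})=\E\bigl(h_i(x^{t-1},Q_t)\mid u^{t-1}\bigr)\qquad\text{for all }t.
\end{equation}
It starts from a cited solution of an integral equation, one for each value of the donor and of the errors. It then rearranges a triple integral to extract a forecast, and finally transfers the forecast between time points. We replace these three steps by the representation of one linear functional.

The printed statement itself cannot be proved. Under its hypotheses Eq.~\eqref{eq:mean} can have no solution, and it can have infinitely many (Section~\ref{sec:examples}). The existence result behind OG's proof needs assumptions that their theorem does not list, and uniqueness holds for Eq.~\eqref{eq:cond} only. We therefore prove the theorem with the missing assumption made explicit, in its weakest possible form.

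Our contributions are the following:
\begin{enumerate}
\item We give a short proof of existence, time independence and uniqueness of $h_i$, which applies whenever OG's argument does. It uses no densities, compact operators or spectral theory.
\item For finitely many time points, the same proof gives Eq.~\eqref{eq:mean} from invariance and reverse completeness alone. This includes models in which OG's integral equation has no time-independent solution.
\item We show by examples that the changes to the statement are needed.
\end{enumerate}

\section{Related work}

\paragraph{Identifiability of Synthetic Controls}
OG's proof is the only one of their theorem that we know. It adapts the identification arguments of \citet{shi2023} and \citet{zeitler2023}, and cites these papers for the existence step. Appendix~A of the latter lists three regularity conditions and invokes Picard's theorem. Our one-line uniqueness step is the same as in \citet{zeitler2023} and OG. \citet{shi2022} use linear relations among distributions to construct SCs, working across units where we work across time points.

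\paragraph{Proximal Causal Inference}
A solution of Eq.~\eqref{eq:cond} is called a bridge function. The route to existence through Picard's theorem is that of \citet[Proposition~1]{miao2018}. It is known that this route needs what we call reverse completeness; see \citet[Section~3.2]{kallus2021}. Closest to our random time point is the work of \citet{tsai2024} on domain adaptation. They treat the domain index as a proxy variable and write one bridge equation per domain.

\paragraph{Unbiased Estimation}
If the latent state is viewed as a parameter, Eq.~\eqref{eq:cond} asks for an unbiased estimator. The idea of obtaining one by representing a bounded linear functional is due to \citet{barankin1949} and \citet{stein1950}, and our Eq.~\eqref{eq:bound} is a version of their criterion. Uniqueness from completeness goes back to \citet{lehmann1950}. We claim no novelty for these tools. What we add is their application to OG's theorem, its finite-panel form, and the counterexamples.

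\section{Methods}

\subsection{Synthetic Control Structural Causal Model}

We use the model of \citet{zeitler2023} and OG, omitting the target unit, which plays no part in the theorem. Forecasts are made at times $t=1,\dots,T$, or at all $t\ge1$, in which case we write $T=\infty$.

\begin{define}[Model]
The latents $u^t=(u_1^t,\dots,u_M^t)$ and donors $x^t=(x_1^t,\dots,x_N^t)$ satisfy
\[
u^t=m^t(u^{t-1},\epsilon_u^t)\quad(t\ge1),\qquad
x_j^t=f_j^t(u^t,\epsilon_{x_j}^t)\quad(t\ge0).
\]
The maps are measurable, and $u^0$ and all the errors are independent. We fix a donor $i$ with $\E|x_i^t|<\infty$ for all $t$, and let $Q_t$ be the law of $(\epsilon_{x_i}^t,\epsilon_u^t)$.
\end{define}

\begin{define}[Invariance]
Mechanisms are \emph{invariant} if $m^t=m$, $f_j^t=f_j$, and the conditional law $P(x^{t-1}\mid u^{t-1})$ is given by the same kernel at every forecast time $t$.
\end{define}

This is how invariance is used in OG's proof. The laws $Q_t$ may vary, and the process need not be stationary.

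\begin{define}[Proxies; OG's Definition~3.2]\label{def:proxy}
The donors are \emph{proxies} for the latents if, for every $t$ and every square-integrable $f(x^{t-1})$,
\[
\E\bigl(f(x^{t-1})\mid u^{t-1}\bigr)=0\quad\Longrightarrow\quad f(x^{t-1})=0.
\]
\end{define}

Equalities between random variables hold almost surely. We call $h_i$ square-integrable if each $h_i(x^{t-1},Q_t)$ is, since this is the class to which Def.~\ref{def:proxy} applies. Two functions $h_i$ are identified if these random variables agree for every $t$.

\subsection{Forecasting Donors: Theory}

Call the set of time points that share an error law $Q$ a \emph{regime}. Different regimes constrain different functions $h_i(\cdot,Q)$, so they can be treated separately. Within a regime, choose weights $\pi_t>0$ with $\sum_t\pi_t=1$ and $\sum_t\pi_t\E|x_i^t|<\infty$. Draw a time $S$ with these probabilities, independently of the model, and put
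\[
U=u^{S-1},\qquad X=x^{S-1},\qquad X'=x_i^S.
\]
We write $\|\cdot\|$ for the $L^2$ norm. Each of the next two conditions is required in every regime, for some choice of weights.

\begin{define}[Reverse Completeness]\label{def:reverse}
For square-integrable $g(U)$, $\E(g(U)\mid X)=0$ implies $g(U)=0$.
\end{define}

\begin{define}[Forecast Bound]
There is a constant $c<\infty$ such that
\begin{equation}\label{eq:bound}
\bigl|\E\bigl(g(U)X'\bigr)\bigr|\le c\,\bigl\|\E\bigl(g(U)\mid X\bigr)\bigr\|
\qquad\text{for all bounded measurable }g.
\end{equation}
\end{define}

Reverse completeness says that no latent variation is invisible to the donors, which is how OG describe their proxy condition in words. It holds whenever the kernel $P(x\mid u)$ sends distinct latent laws to distinct donor laws. Indeed, if $\E(g(U)\mid X)=0$, then the measures $g^+dP_U$ and $g^-dP_U$ have the same mass and the same image under the kernel, so they coincide. The forecast bound says that latent variation which is barely visible in the current donors is barely related to the next value of donor $i$.

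\begin{thm}\label{thm:main}
Suppose that mechanisms are invariant.
\begin{enumerate}
\item[(a)] If the forecast bound holds, there is a square-integrable $h_i$ satisfying Eq.~\eqref{eq:cond}, and hence Eq.~\eqref{eq:mean}. If the donors are proxies for the latents, it is the only square-integrable solution of Eq.~\eqref{eq:cond}.
\item[(b)] If $T<\infty$ and reverse completeness holds, there is a bounded $h_i$ satisfying Eq.~\eqref{eq:mean}, whether or not the forecast bound holds. It can be taken to be the unique solution that minimises $\|h_i(X,Q)\|$ in each regime.
\end{enumerate}
\end{thm}

Appendix~\ref{app:main} contains the proof. The idea is that, by invariance, the time point affects the donors only through the latent state. It is therefore enough to make the residual $X'-h(X)$ orthogonal to functions of $U$. That requirement prescribes the inner products of $h(X)$ with the variables $\E(g(U)\mid X)$, and the Riesz theorem supplies a vector with those inner products. In part (b) only finitely many are prescribed.

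\subsection{Scope of the Forecast Bound}

Part (a) is OG's theorem with its missing hypothesis supplied. The next result shows that this hypothesis loses nothing, and that the customary assumptions imply it. It is proved in Appendix~\ref{app:scope} and is not used in the proof of Theorem~\ref{thm:main}.

\begin{prop}\label{prop:scope}
The forecast bound holds in each of the following cases.
\begin{enumerate}
\item[(i)] Eq.~\eqref{eq:cond} has a square-integrable solution.
\item[(ii)] Reverse completeness holds and the latents take values in a finite set.
\item[(iii)] In each regime, reverse completeness and Picard's conditions hold for the same weights. Picard's conditions are that the operator $Ag=\E(g(U)\mid X)$ on $L^2$ has an expansion $Ag=\sum_n\sigma_n\langle g,\psi_n\rangle\varphi_n$, with $\sigma_n>0$ and orthonormal systems $(\psi_n)$ and $(\varphi_n)$, and that $r(U)=\E(X'\mid U)$ is square-integrable with $\sum_n\sigma_n^{-2}\langle r,\psi_n\rangle^2<\infty$.
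\end{enumerate}
\end{prop}

OG's argument constructs a solution of Eq.~\eqref{eq:cond} and proves uniqueness in the square-integrable class. By (i), any assumptions that make that argument valid imply the forecast bound.

\section{Counterexamples}\label{sec:examples}

Each example has one latent, one donor, invariant mechanisms, and error laws that are constant in time. There is thus a single regime, and we write $h(x)$ for $h_i(x,Q)$.

\subsection{The Printed Hypotheses Do Not Give Existence}

Let $u^0$ take the values $0,1,2$ with probabilities $\frac14,\frac12,\frac14$, and let
\[
u^t=u^{t-1}+1\pmod 3,\qquad x^t=\mathbf 1\{u^t=0\}.
\]
The donor is a function of the latent, so Def.~\ref{def:proxy} holds. The variables $x^0,x^1,x^2$ are Bernoulli with means $\frac14,\frac14,\frac12$. Since $x^0$ and $x^1$ have the same law, Eq.~\eqref{eq:mean} would give
\[
\tfrac14=\E(x^1)=\E h(x^0)=\E h(x^1)=\E(x^2)=\tfrac12.
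\]
All state spaces are finite, so the integrability and summability conditions of \citet[Appendix~A]{zeitler2023} do not exclude this model. What fails is reverse completeness.

\subsection{The Mean Identity Does Not Give Uniqueness}

Let the $u^t$ be independent standard normal variables, and let $x^t=u^t$. Both completeness conditions hold, as does the forecast bound with $c=0$. Every function $h(x)=\lambda x$ solves Eq.~\eqref{eq:mean}, while only $\lambda=0$ solves Eq.~\eqref{eq:cond}.

\subsection{Completeness in Both Directions Does Not Replace the Bound}\label{sec:gauss}

Let $u^0$ be uniform on $(0,1)$, let $x^t=u^t+\epsilon^t$ with standard normal errors, and let $u^t=m(u^{t-1})$, where
\[
m(u)=\begin{cases}1-u,&u\le0,\\ -u/2,&0<u<1,\\ u-1,&u\ge1.\end{cases}
\]
Appendix~\ref{app:gauss} shows that both completeness conditions hold, that Eq.~\eqref{eq:cond} has no solution once $T\ge2$, and that Eq.~\eqref{eq:mean} has none when $T=\infty$. So Theorem~\ref{thm:main}(b) does not extend to $T=\infty$. For every finite $T\ge2$, however, it solves Eq.~\eqref{eq:mean} in this model, which no proof passing through Eq.~\eqref{eq:cond} can do.

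\section{Conclusion}

Once the time point is randomised, OG's forecasting function is the Riesz representer of a single linear functional. The forecast bound characterises its existence, and OG's proxy condition gives its uniqueness. On a finite panel, reverse completeness and linear algebra suffice for the identity between means. These results concern existence and uniqueness at the population level. Learning the function from pre-intervention observations is a separate question, which we have not addressed.

\begin{thebibliography}{99}

\bibitem[Abadie and Gardeazabal(2003)]{abadie2003}
A.~Abadie and J.~Gardeazabal. The economic costs of conflict: A case study of the Basque Country. \emph{American Economic Review}, 93(1):113--132, 2003.

\bibitem[Barankin(1949)]{barankin1949}
E.~W. Barankin. Locally best unbiased estimates. \emph{Annals of Mathematical Statistics}, 20(4):477--501, 1949.

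\bibitem[Kallus et~al.(2021)]{kallus2021}
N.~Kallus, X.~Mao, M.~Uehara, and Z.~Zhang. Causal inference under unmeasured confounding with negative controls: A minimax learning approach. arXiv:2103.14029, 2021 (revised version).

\bibitem[Lehmann and Scheff\'e(1950)]{lehmann1950}
E.~L. Lehmann and H.~Scheff\'e. Completeness, similar regions, and unbiased estimation: Part I. \emph{Sankhy\=a}, 10:305--340, 1950.

\bibitem[Miao et~al.(2018)]{miao2018}
W.~Miao, Z.~Geng, and E.~J. Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika}, 105(4):987--993, 2018.

\bibitem[O'Riordan and Gilligan-Lee(2024)]{og2024}
M.~O'Riordan and C.~M. Gilligan-Lee. Spillover detection for donor selection in synthetic control models. arXiv:2406.11399, 2024. Journal version: \emph{Journal of Causal Inference}, 13:20240036, 2025.

\bibitem[Shi et~al.(2022)]{shi2022}
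C.~Shi, D.~Sridhar, V.~Misra, and D.~M. Blei. On the assumptions of synthetic control methods. In \emph{AISTATS}, 2022. arXiv:2112.05671.

\bibitem[Shi et~al.(2023)]{shi2023}
X.~Shi, K.~Q. Li, W.~Miao, M.~Hu, and E.~J. Tchetgen Tchetgen. Theory for identification and inference with synthetic controls: A proximal causal inference framework. arXiv:2108.13935, 2023.

\bibitem[Stein(1950)]{stein1950}
C.~Stein. Unbiased estimates with minimum variance. \emph{Annals of Mathematical Statistics}, 21(3):406--415, 1950.

\bibitem[Tsai et~al.(2024)]{tsai2024}
K.~Tsai, S.~R. Pfohl, O.~Salaudeen, N.~Chiou, M.~J. Kusner, A.~D'Amour, S.~Koyejo, and A.~Gretton. Proxy methods for domain adaptation. arXiv:2403.07442, 2024.

\bibitem[Zeitler et~al.(2023)]{zeitler2023}
J.~Zeitler, A.~Vlontzos, and C.~M. Gilligan-Lee. Non-parametric identifiability and sensitivity analysis of synthetic control models. In \emph{Conference on Causal Learning and Reasoning}, 2023. arXiv:2301.07656.

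\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Besides the basic rules of conditional expectation, we use only the Riesz representation theorem: \emph{a bounded linear functional on a subspace $V$ of a real Hilbert space is the inner product with some element of the closure of $V$.} Part (b) needs only the finite-dimensional case.

\begin{proof}
Fix a regime with error law $Q$. We construct $h=h_i(\cdot,Q)$. Given $u^{t-1}=u$, the donors $x^{t-1}$ have law $P(\cdot\mid u)$, and $x_i^t=f_i(m(u,\epsilon_u^t),\epsilon_{x_i}^t)$ with errors drawn independently from $Q$. This joint law does not involve $t$, so
\begin{equation}\label{eq:ci}
(X,X')\text{ is independent of }S\text{ given }U.
\end{equation}

In case (a), let $G$ consist of all bounded measurable functions of $U$. In case (b), let $G$ be the span of the finitely many functions $g_t(U)=P(S=t\mid U)$. On the subspace $V=\{\E(g(U)\mid X):g\in G\}$ of $L^2(X)$, consider the linear functional
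\[
\E\bigl(g(U)\mid X\bigr)\longmapsto\E\bigl(g(U)X'\bigr).
\]
In case (a) it is well defined and bounded by Eq.~\eqref{eq:bound}. In case (b) it is well defined by reverse completeness, and bounded because $V$ is finite-dimensional. Let $h(X)\in\overline V$ represent it. For every $g\in G$,
\[
\E\bigl(g(U)X'\bigr)=\E\bigl(\E(g(U)\mid X)\,h(X)\bigr)=\E\bigl(g(U)h(X)\bigr),
\]
so the residual $R=X'-h(X)$ satisfies $\E(g(U)R)=0$.

(a) Here $\E(R\mid U)=0$, so $\E(R\mid U,S)=0$ by Eq.~\eqref{eq:ci}. On the event $S=t$ this is Eq.~\eqref{eq:cond}. Also $\pi_t\E\bigl(h(x^{t-1})^2\bigr)\le\|h(X)\|^2<\infty$. The difference $f$ of two square-integrable solutions has $\E(f(x^{t-1})\mid u^{t-1})=0$, so it vanishes if the donors are proxies.

(b) By Eq.~\eqref{eq:ci}, $\pi_t\E(R\mid S=t)=\E(g_t(U)R)=0$, which is Eq.~\eqref{eq:mean}. Since $h(X)\in V$, it is bounded. By the same identity, any other square-integrable solution differs from $h$ by a function orthogonal to $V$, and so has larger norm.
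\end{proof}

The model enters only through Eq.~\eqref{eq:ci}. The proof therefore also covers dynamics with several lags: take $U$ and $X$ to be windows of past values for which Eq.~\eqref{eq:ci} holds, and state the hypotheses for those windows.

\section{Proof of Proposition~\ref{prop:scope}}\label{app:scope}

\begin{proof}
Fix a regime.

(i) Let $h$ be the solution in this regime, and take $\pi_t$ proportional to
\[
2^{-t}\big/\bigl(1+\E|x_i^t|+\E(h(x^{t-1})^2)\bigr).
\]
Then $X'$ is integrable and $h(X)$ is square-integrable. Multiply Eq.~\eqref{eq:cond} by $\pi_t\,g(u^{t-1})$, take expectations and sum over $t$. This gives
\[
\E\bigl(g(U)X'\bigr)=\E\bigl(g(U)h(X)\bigr)=\E\bigl(\E(g(U)\mid X)\,h(X)\bigr).
\]
The Cauchy--Schwarz inequality yields Eq.~\eqref{eq:bound} with $c=\|h(X)\|$.

(ii) The functional $\E(g(U)\mid X)\mapsto\E(g(U)X')$ is well defined by reverse completeness. Its domain is finite-dimensional, so it is bounded.

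(iii) Reverse completeness says that $A$ is injective, so $(\psi_n)$ is an orthonormal basis. By Parseval's identity and the Cauchy--Schwarz inequality,
\[
\bigl|\E\bigl(g(U)X'\bigr)\bigr|
=\Bigl|\sum_n\langle g,\psi_n\rangle\langle r,\psi_n\rangle\Bigr|
\le\Bigl(\sum_n\sigma_n^{-2}\langle r,\psi_n\rangle^2\Bigr)^{1/2}\|Ag\|.\qedhere
\]
\end{proof}

\section{Details for Section~\ref{sec:gauss}}\label{app:gauss}

By induction, for $k\ge0$,
\[
u^{3k}=2^{-k}u^0,\qquad u^{3k+1}=-2^{-k-1}u^0,\qquad u^{3k+2}=1+2^{-k-1}u^0.
\]

\paragraph{Completeness}
Each $u^t$ is uniform on an interval. Suppose that $f(x^t)$ is integrable and $\E(f(x^t)\mid u^t)=0$. Then $\int f(x)e^{-x^2/2}e^{ux}\,dx$ converges absolutely and vanishes for almost every $u$ in that interval. By uniqueness of two-sided Laplace transforms, $f=0$ almost everywhere. Hence Def.~\ref{def:proxy} holds, even for integrable $f$. The Gaussian characteristic function has no zeros, so distinct latent laws give distinct donor laws. Hence Def.~\ref{def:reverse} holds too.

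\paragraph{Eq.~\eqref{eq:cond} has no solution for $T\ge2$}
The function $-x/2$ solves the equation at $t=1$, and $1-x$ solves it at $t=2$. By the previous paragraph, each is the only solution at its time point, up to Lebesgue-null sets. No function therefore solves both.

\paragraph{Eq.~\eqref{eq:mean} has no solution for $T=\infty$}
Suppose that $h$ is a solution, and put
\[
F(u)=\frac{e^{-u^2/2}}{\sqrt{2\pi}}\int h(x)e^{-x^2/2}e^{ux}\,dx,
\]
so that $\E h(x^t)=\E F(u^t)$. Since $h(x^0)$ and $h(x^1)$ are integrable, the integral converges absolutely at some $a>0$ and some $b<0$. For $u\in[b,a]$ we have $e^{ux}\le e^{ax}+e^{bx}$, so $F$ is continuous on $[b,a]$ by dominated convergence. Both $u^{3k}$ and $u^{3k+1}$ tend to $0$ uniformly, so $\E h(x^{3k})$ and $\E h(x^{3k+1})$ both tend to $F(0)$. But Eq.~\eqref{eq:mean} gives
\[
\E h(x^{3k})=\E(x^{3k+1})\to0,\qquad \E h(x^{3k+1})=\E(x^{3k+2})\to1,
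\]
a contradiction.

\end{document}
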